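# The Min-Max Complexity of Distributed Stochastic Convex Optimization with Exact Local Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the min-max error of distributed methods in which each of $M$ machines, in each of $R$ rounds, exactly minimizes a regularized empirical loss on $K$ samples. This class contains ADMM, DANE and minibatch prox, and its complexity was left open by Woodworth, Bullins, Shamir and Srebro (2021). Our lower bound holds however the samples are selected and reused. It is attained up to a numerical constant once $R$ exceeds a doubly logarithmic threshold. With many machines and a large smoothness parameter, we also identify the leading constant.

## 1 Introduction

Distributed stochastic convex optimization is well understood when the machines compute only stochastic gradients. Suppose that the objective is $H$-smooth with a minimizer of norm at most $B$, and that $M$ machines each compute $K$ gradients of variance $\sigma^2$ in each of $R$ rounds. Woodworth et al. (2021) showed that, up to a factor of $\log^2M$ and truncation at $HB^2$, the min-max error is
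$$\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}+\min\left\{\frac{HB^2}{R^2},\ \frac{\sigma B}{\sqrt{KR}}\right\}.\tag{1}$$

Many distributed methods do more between communications. In ADMM (Boyd et al., 2011), DANE (Shamir et al., 2014), minibatch prox (Wang et al., 2017) and FedProx (Li et al., 2020), each machine solves
$$\min_x\ \frac1K\sum_{k=1}^K f(x;z_k)+\frac1{2\eta}\|x-y\|^2\tag{2}$$
for a center $y$ and a parameter $\eta$ chosen by the algorithm. Woodworth et al. (2021, Section 5.5) observed that such methods can beat (1), and posed their min-max complexity as an open problem.

Existing lower bounds do not settle it. Arjevani and Shamir (2015) treat adversarial local objectives rather than i.i.d. samples. The closest result is that of Woodworth et al. (2018), who built on Woodworth and Srebro (2016) to resolve the case $K=1$ for Lipschitz losses. Their instance has two components, so a single solve on a batch holding one of each finds the optimum. Making the components rare does not repair this, because the algorithm may collect them, and one of many machines may draw them by chance.

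We show that the min-max error for convex losses is
$$\frac{\sigma B}{\sqrt{MKR}}+\min\left\{\frac{HB^2}{R^2},\ \frac{\sigma B}{R\sqrt K}\right\},\tag{3}$$
again truncated at $HB^2$, provided $R\gtrsim\log\log(HB\sqrt K/\sigma)$. Exact solves therefore remove the first term of (1) and improve its single-machine term by $\sqrt R$, and no more. The lower bound in Section 3 uses a population on which *every* batch of $K$ examples overfits enough to conceal the next useful direction. It therefore loses no factor depending on $M$. Section 4 gives the matching algorithms, and shows that averaged Peaceman–Rachford splitting attains the leading constant. Section 5 shows that when each loss is $H$-smooth, $H$ in (3) improves to $H/K$, but only for methods that reuse samples.

## 2 Setting and Notation

We minimize $F(x)=\mathbb E_z f(x;z)$ over $\mathbb R^d$. Each loss $f(\cdot;z)$ is convex and differentiable. The objective $F$ is $H$-smooth and attains its minimum $F^*$ at a point $x^*$ with $\|x^*\|\le B$. For every $x$,
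$$\mathbb E_z\nabla f(x;z)=\nabla F(x),\qquad \mathbb E_z\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2 .$$

A *batch* $S$ is a list of $K$ samples, and $F_S$ is their average loss. A *solve* with input $(S,y,\eta)$ returns the minimizer $x=\operatorname{prox}_{\eta F_S}(y)$ of (2), together with $\nabla F_S(x)$. Equivalently, $x=y-\eta\nabla F_S(x)$. We allow $\eta=0$, which gives a minibatch gradient at $y$.

An algorithm performs $M$ solves in each of $R$ rounds and then outputs a point $\hat x$. Its inputs may depend arbitrarily on its random coins and on all answers from earlier rounds. Batches are selected by index from an infinite i.i.d. sequence, so samples may be reused and shared among machines. An algorithm *uses fresh batches* if no sample is used twice. We write $\mathcal E$ for the min-max value of $\mathbb EF(\hat x)-F^*$, with the worst case taken over all dimensions.

Throughout, $s=\sigma/\sqrt K$, and $c,C$ denote positive numerical constants. We abbreviate
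$$\mathcal E_{\rm stat}=\min\left\{\frac{\sigma B}{\sqrt{MKR}},\,HB^2\right\}.$$
The Moreau envelope of a convex function $h$ is $\mathsf e_\eta h(y)=\min_x\{h(x)+\|x-y\|^2/(2\eta)\}$. It is convex and $1/\eta$-smooth, and its gradient $(y-\operatorname{prox}_{\eta h}(y))/\eta$ is a subgradient of $h$ at $\operatorname{prox}_{\eta h}(y)$. If $h$ is $G$-Lipschitz, then so is $\mathsf e_\eta h$, and $\mathsf e_\eta h\ge h-\eta G^2/2$.

## 3 The Lower Bound

Our main result applies to all randomized algorithms, with no restriction on the sizes of $y$ and $\eta$.

**Theorem 1.** *For all $H,B,\sigma>0$ and integers $M,K,R\ge1$,*
$$\mathcal E\ge c\left(\mathcal E_{\rm stat}+\min\left\{\frac{HB^2}{R^2},\ \frac{\sigma B}{R\sqrt K}\right\}\right).$$
*Moreover, there is $H_0=H_0(B,\sigma,K,R)$ such that, for every $H\ge H_0$ and every $M$,*
$$\mathcal E\ge\frac{\sigma B}{2R\sqrt K+2}.$$

**Proof sketch.** The statistical term is classical. For the rest, we start from Nemirovski's (1994) maximum of $R+1$ linear functions in hidden directions $u_j$. An exact solve minimizes that function in one call. To prevent this, we attach to each $u_j$ a hidden subspace, with projection $P_j$, and place in it a centered regular simplex with vertices $b_{j,1},\dots,b_{j,n}$. Ignoring smoothing and small offsets, the loss of example $z\in\{1,\dots,n\}$ is the maximum of zero and the pieces
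$$t_j(x;z)=\epsilon-L\langle u_j,x\rangle+L\|P_jx\|+\sum_{i\le j}\langle b_{i,z},x\rangle .$$

The vertices average to zero, but they are scaled so that every convex combination of $K$ of them has norm at least $2L$. Consider a solve that meets piece $j$ for the first time. Whatever distance it moves along $u_j$, its batch drags it at least as far within the range of $P_j$. The term $L\|P_jx\|$ then cancels the gain along $u_j$. The remaining decrease, through $\langle b_{j,z},x\rangle$, is shared by all later pieces, so they stay below piece $j$ and remain hidden. Thus each round reveals only one piece.

The vertices have length about $2L\sqrt K$, and the last piece contains $R$ of them. We can therefore take $L\approx\sigma/(2\sqrt{KR})$, which leaves error about $LB/\sqrt R\approx\sigma B/(2R\sqrt K)$. Appendices A and B give the full proof.

Apart from the statistical term, the bounds hold for nonnegative $\sigma$-Lipschitz losses with a common zero. They also hold if the algorithm may pick its $K$ examples directly from the support of the distribution.

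## 4 Matching Upper Bounds and Optimal Algorithms

Accelerated minibatch SGD (Lan, 2012), which uses $\eta=0$, attains the first branch of (3). For the second branch, we average solves on fresh batches and add momentum:
$$y_t=(1-\theta_t)x_{t-1}+\theta_tv_{t-1},\qquad x_t=\frac1M\sum_{m=1}^M\operatorname{prox}_{\eta F_{S_t^m}}(y_t),\qquad v_t=v_{t-1}+\frac{x_t-y_t}{\theta_t}.\tag{4}$$
Here $x_0=v_0=0$, $\theta_1=1$, and $\theta_t>0$ solves $\theta_t^2=(1-\theta_t)\theta_{t-1}^2$.

This is an accelerated method on an average of Moreau envelopes, a device used by Yu (2013) and Woodworth et al. (2018). We bound its bias by the batch variance $\sigma^2/K$ rather than by a Lipschitz constant. We run (4) for half of the rounds. In the other half, one machine performs solves with rapidly decreasing $\eta$, turning a good point for the envelope into a good point for $F$.

**Theorem 2.** *For all parameters, some algorithm using fresh batches guarantees*
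$$\mathbb EF(\hat x)-F^*\le C\left(\mathcal E_{\rm stat}+\min\left\{\frac{HB^2}{R^2},\ \frac{\sigma B}{R\sqrt K}\right\}+HB^2\,2^{-2^{R/2}}\right).$$
*This matches Theorem 1 up to a numerical constant whenever $R\ge2+2\log_2\log_2(2+HB\sqrt K/\sigma)$.*

Above this threshold, the full linear speedup $\sigma B/\sqrt{MKR}$ is available exactly when
$$R\gtrsim\min\left\{M,\ \left(H^2B^2MK/\sigma^2\right)^{1/3}\right\}.$$
When $K\le\sigma^2R^2/(H^2B^2)$, exact solves give no worst-case advantage over minibatch gradients.

To attain the leading constant, we use Peaceman–Rachford splitting, whose distributed form is FedSplit (Pathak and Wainwright, 2020). Machine $m$ keeps one independent batch $S_m$ throughout. Starting from $y_1^m=0$, it computes
$$x_r^m=\operatorname{prox}_{\eta F_{S_m}}(y_r^m),\qquad w_r^m=2x_r^m-y_r^m,\qquad y_{r+1}^m=\frac2M\sum_{m'}w_r^{m'}-w_r^m.\tag{5}$$

**Theorem 3.** *With $\eta=B\sqrt K/\sigma$, the average $\hat x$ of all the points $x_r^m$ satisfies*
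$$\mathbb EF(\hat x)-F^*\le\left(\sqrt{\frac{\sigma B}{2R\sqrt K}}+3RB\sqrt{\frac HM}\right)^2 .$$
*Consequently, for every $H\ge H_0$,*
$$\frac{\sigma B}{2R\sqrt K+2}\ \le\ \lim_{M\to\infty}\mathcal E\ \le\ \frac{\sigma B}{2R\sqrt K}.$$

Both theorems are proved in Appendix C.

## 5 Going Beyond the Lower Bound

### 5.1 Smooth Losses and Sample Reuse

In Theorem 1 the individual losses are less smooth than $F$. Requiring each of them to be $H$-smooth helps, but only when samples are reused.

**Theorem 4.** *Suppose in addition that every loss is $H$-smooth.*

1. *Every algorithm using fresh batches has worst-case error at least $c\big(\mathcal E_{\rm stat}+\min\{HB^2/R^2,\ \sigma B/(R\sqrt K)\}\big)$.*
2. *Every algorithm has worst-case error at least $c\big(\mathcal E_{\rm stat}+\min\{HB^2/(KR^2),\ \sigma B/(R\sqrt K)\}\big)$.*
3. *If $R\ge12+6\log_2\log_2(2K)$, an accelerated form of DANE that uses each sample at most twice has error at most $C\big(\sigma B/\sqrt{MKR}+HB^2/(KR^2)\big)$.*

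By Theorem 2 and part 3, both lower bounds are tight above a doubly logarithmic number of rounds. The proof is in Appendix D. The gain of a factor $K$ is familiar for gradient queries with sample reuse (Lee et al., 2017; Novoselov et al., 2026), and part 3 adapts known variance-reduction arguments. Part 2 shows that exact solves cannot increase this gain.

### 5.2 Several Solves per Round

If each machine performs $q$ solves sequentially between communications, our lower bounds apply with $qR$ in place of $R$. We do not claim that they are then tight. We also leave open whether the doubly logarithmic thresholds in Theorems 2 and 4 are necessary.

## A The Hard Instance

Let $N=R+1$. The parameters are $L,L',\gamma>0$ and an integer $n\ge8KN^2$. Put
$$\rho=\frac{2L}{\sqrt{1/K-1/n}},\qquad \epsilon_0=\frac{B}{\sqrt{R/L^2+1/L'^2}},\qquad \epsilon=\epsilon_0-4N\gamma .$$
We require $L\le L'\le\sqrt{3\rho L}$ and $\epsilon>0$. Then
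$$2L\le\rho\le\sqrt{8K}\,L,\qquad \frac{N\gamma}{B}\le\frac{L}{4\sqrt R}.\tag{6}$$
Write $L_j=L$ for $j\le R$ and $L_N=L'$.

Take orthonormal vectors $u_j$ for $j\le N$, and $e_{j,z}$ for $j\le R$ and $z\le n$. Let $P_j$ project onto the span of $e_{j,1},\dots,e_{j,n}$, and set
$$b_{j,z}=\rho\Big(e_{j,z}-\frac1n\sum_{z'}e_{j,z'}\Big),$$
with $P_N=0$ and $b_{N,z}=0$. *Block $j$* consists of $u_j$ and the $e_{j,z}$. Let $Q_j$ project onto its span, and put $Q_{\ge j}=\sum_{i\ge j}Q_i$ and $\Pi_j=I-\sum_{i\le j}Q_i$.

With $\omega(x)=2\gamma+\gamma\sqrt{1+\|x\|^2/B^2}$, define
$$t_j(x;z)=\epsilon-L_j\langle u_j,x\rangle+\sqrt{L^2\|P_jx\|^2+\gamma^2}+\sum_{i\le j}\langle b_{i,z},x\rangle+(N+1-j)\,\omega(x).$$
The sample $z$ is uniform on $\{1,\dots,n\}$, and its loss is
$$f(x;z)=\max_{p\ge0,\ \sum_jp_j\le1}\Big\{\sum_{j=1}^Np_j\,t_j(x;z)-\frac\gamma2\|p\|^2\Big\}.\tag{7}$$
The maximizer $p$ is the Euclidean projection of $t/\gamma$ onto the feasible set. Hence it is a $1/\gamma$-Lipschitz function of $t$, and $p_j=(t_j-\mu)_+/\gamma$ for some $\mu\ge0$. Also $\nabla f=\sum_jp_j\nabla t_j$.

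**Lemma 1.** *The losses are convex, differentiable and nonnegative, and they all vanish at a point of norm $B$. They are $G$-Lipschitz, where*
$$G=\sqrt{R\rho^2+3\rho L}+N\gamma/B\le5L\sqrt{KR}.$$
*The objective $F$ is $(7L'^2/\gamma)$-smooth.*

*Proof.* Each $t_j$ is convex, and $p=0$ is feasible in (7). This gives convexity and nonnegativity. The point $x^*=\sum_j(\epsilon_0/L_j)u_j$ has norm $B$, and
$$t_j(x^*;z)\le-4N\gamma+\gamma+(2+\sqrt2)N\gamma\le0.$$
So $f(x^*;z)=0$.

We have $\|\nabla\omega\|\le\gamma/B$ and $\|b_{i,z}\|\le\rho$. Without its $\omega$ term, $\nabla t_j$ has squared norm at most $L^2+(L+\rho)^2+(R-1)\rho^2$ if $j\le R$, and at most $L'^2+R\rho^2$ if $j=N$. Both are at most $R\rho^2+3\rho L$. Together with (6), this proves the Lipschitz bounds.

For smoothness, differentiate along a line with unit direction $h$, writing dots for derivatives. The derivative $\dot f$ is Lipschitz, and almost everywhere
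$$\ddot f\le\frac1\gamma\sum_j\dot t_j^2+\max_j\ddot t_j,\qquad \ddot t_j\le\frac{L^2}\gamma+\frac{N\gamma}{B^2}.$$
Since $\mathbb E_zb_{i,z}=0$, we have $|\mathbb E_z\dot t_j|\le\sqrt2L'\|Q_jh\|+N\gamma/B$. Also
$$\operatorname{Var}_z(\dot t_j)\le R\sum_i\mathbb E_z\langle b_{i,z},h\rangle^2\le\frac{R\rho^2}n\sum_i\|P_ih\|^2\le\frac{R\rho^2}{n}.$$
Using (6) and $n\ge8KN^2$, we obtain
$$\gamma\ddot F\le4L'^2+\frac{2N^3\gamma^2}{B^2}+\frac{NR\rho^2}n+L^2+\frac{N\gamma^2}{B^2}\le4L'^2+\frac{L^2}4+2L^2+\frac{L^2}8\le7L'^2.\qquad\blacksquare$$

For $j\le R$, let $f^{(j)}$ be defined by (7) with the extra constraints $p_k=0$ for $k>j$. It depends only on blocks $1,\dots,j$. For a batch $S$, let $\mathcal C_j(S)$ be the convex cone generated by the vectors
$$-Lu_i+L\nu+\sum_{i'\le i}b_{i',z},\qquad i\le j,\quad z\in S,\quad \nu\in\operatorname{range}P_i,\quad\|\nu\|\le1 .$$
Because $\nabla\omega(x)$ is a nonnegative multiple of $x$,
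$$\nabla f^{(j)}(x;z)\in\mathcal C_j(S)+\mathbb R_+x\qquad\text{for all $x$ and all } z\in S.\tag{8}$$
Substituting (8) into $x=y-\eta\nabla F^{(j)}_S(x)$ shows that, for every $\eta\ge0$,
$$\operatorname{prox}_{\eta F_S^{(j)}}(y)\in\mathbb R_+y-\mathcal C_j(S).\tag{9}$$

Set $\alpha=\gamma/(4\sqrt R\rho B)\le1$. Call $y$ *$j$-generic* if $\|Q_{\ge j}y\|\le\alpha\|\Pi_jy\|$. The next lemma is the key step.

**Lemma 2.** *Let $j\le R$, let $y$ be $j$-generic, and let $S$ be any batch. At every $x\in\mathbb R_+y-\mathcal C_j(S)$, we have $\nabla f(x;z)=\nabla f^{(j)}(x;z)$ for all $z$.*

*Proof.* Write $x=\tau y-g$ with $\tau\ge0$ and $g\in\mathcal C_j(S)$. Put $\zeta=\tau Q_{\ge j}y$. Since $\Pi_jg=0$,
$$\|\zeta\|\le\alpha\|\Pi_jx\|\le\alpha\|x\|.$$
Only generators with $i=j$ have a component in block $j$. Hence
$$Q_{\ge j}x=\zeta+qLu_j-qL\nu-\sum_zq_zb_{j,z},$$
where $\nu\in\operatorname{range}P_j$, $\|\nu\|\le1$, the weights $q_z\ge0$ sum to $q$, and at most $K$ of them are nonzero. By Cauchy–Schwarz,
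$$\Big\|\sum_zq_zb_{j,z}\Big\|^2=\rho^2\Big(\sum_zq_z^2-\frac{q^2}n\Big)\ge\rho^2q^2\Big(\frac1K-\frac1n\Big)=4L^2q^2 .$$
Therefore $\|P_jx\|\ge qL-\|\zeta\|$, while $\langle u_j,x\rangle\le qL+\|\zeta\|$. On blocks after $j$, the vectors $x$ and $\zeta$ agree. For every $k>j$ and every $z$, it follows that
$$t_j(x;z)-t_k(x;z)\ge\omega(x)-\gamma-(3L+L'+\sqrt R\rho)\|\zeta\|\ge\omega(x)-\gamma-\frac{\gamma\|x\|}B\ge\gamma .$$
The middle step uses $3L+L'\le3\rho$.

The maximizer in (7) has $p_j\le1$, so $t_j\le\mu+\gamma$. Thus $t_k\le\mu$ and $p_k=0$ for all $k>j$. The same $p$ is therefore the maximizer that defines $f^{(j)}$. $\blacksquare$

## B Proof of Theorem 1

We pass to randomized algorithms by the usual random rotation (Nemirovski, 1994; Woodworth and Srebro, 2016).

**Lemma 3.** *Let the blocks form a uniformly random orthonormal system of $D$ vectors in $\mathbb R^d$, and let $\alpha\le1$. If $y$ is a function of blocks $1,\dots,j-1$ and of independent randomness, then $y$ fails to be $j$-generic with probability at most $4D/(\alpha^2(d-D))$.*

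*Proof.* Condition on $y$ and the first $j-1$ blocks. The range of $Q_{\ge j}$ is then a uniformly random subspace of the range of $\Pi_{j-1}$, so
$$\mathbb E\|Q_{\ge j}y\|^2\le\frac D{d-D}\|\Pi_{j-1}y\|^2.$$
By Markov's inequality, $\|Q_{\ge j}y\|\le\frac\alpha2\|\Pi_{j-1}y\|$ except with the stated probability. On this event $\|\Pi_jy\|\ge\frac12\|\Pi_{j-1}y\|$, so $y$ is $j$-generic. $\blacksquare$

**Lemma 4.** *Let $\delta\in(0,1)$, $D=N+nR$ and $d\ge D+4D(MR+1)/(\alpha^2\delta)$. For every algorithm, some choice of the blocks gives $\mathbb EF(\hat x)-F^*\ge(1-\delta)\epsilon$.*

*Proof.* Draw the blocks at random. Consider an auxiliary run in which round $r$ is answered using the losses $f^{(r)}$. In this run, the centers of round $r$ depend only on blocks before $r$, the samples and the coins. The output does not depend on block $N$. By Lemma 3, with probability at least $1-\delta$, every center in each round $r$ is $r$-generic and the output is $N$-generic.

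On this event, (9) and Lemma 2 show that each auxiliary answer satisfies the optimality condition for the true losses. By induction on $r$, the true and auxiliary runs coincide. Taking $p_N=1$ in (7) and averaging over $z$ gives
$$F(\hat x)\ge\epsilon-L'\alpha\|\hat x\|+\omega(\hat x)\ge\epsilon.$$
Since $F\ge F^*=0$ everywhere, averaging over the blocks proves the claim. $\blacksquare$

**The rate.** Take $L'=L$, $n=8KN^2$, $\delta=1/2$ and
$$\gamma=\frac{LB}{8N^{3/2}},\qquad\text{so that}\qquad\epsilon=\frac{LB}{2\sqrt N}.\tag{10}$$
Set $L=\min\{\sigma/(5\sqrt{KR}),\ HB/(56N^{3/2})\}$. By Lemma 1, $F$ is $H$-smooth and the losses are $\sigma$-Lipschitz, which bounds the variance by $\sigma^2$. Lemma 4 gives error at least $c\min\{HB^2/R^2,\ \sigma B/(R\sqrt K)\}$, in dimension $O(MK^2R^8)$.

**The statistical term.** An algorithm touches at most $T=MKR$ samples. In one dimension, take $f(x;z)=ax^2/2-zx$, where $a=\min\{H,\sigma/(2B\sqrt T)\}$ and $z\sim\mathcal N(\pm aB,\sigma^2)$. The two laws of $T$ samples have KL divergence at most $1/2$, hence total variation at most $1/2$. For one of them, $\hat x$ fails to have the sign of $x^*=\pm B$ with probability at least $1/4$. Its expected error is then at least $aB^2/8\ge\mathcal E_{\rm stat}/16$. Taking the harder of the two instances proves the first claim.

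**The leading constant.** Choose $\rho$ slightly below $\sigma\big(R+\frac3{2\sqrt K}\big)^{-1/2}$ and $n$ large. Put $L=\frac\rho2\sqrt{1/K-1/n}$ and $L'=\sqrt{3\rho L}$, and then choose $\gamma$ and $\delta$ small. Lemma 1 gives $G\le\sigma$. The quantity $(1-\delta)\epsilon$ can be made arbitrarily close to
$$\frac{\sigma B}{2\sqrt K\sqrt{\big(R+\frac3{2\sqrt K}\big)\big(R+\frac1{6\sqrt K}\big)}}\ \ge\ \frac{\sigma B}{2R\sqrt K+5/3},$$
so it can be made to exceed $\sigma B/(2R\sqrt K+2)$. Set $H_0=7L'^2/\gamma$. Only the dimension depends on $M$. $\blacksquare$

## C Proofs of Theorems 2 and 3

Since $\|\nabla F\|^2\le2H(F-F^*)$, for all $x,x'$ we have
$$\sqrt{F(x)-F^*}\le\sqrt{F(x')-F^*}+\sqrt{H/2}\,\|x-x'\|.\tag{11}$$
We also need the standard analysis of Nesterov's momentum with additive errors.

**Lemma 5.** *Let $v_0=0$ and $\theta_1\in(0,1]$, and define $\theta_t,y_t,v_t$ as in (4), now with arbitrary random points $x_t$. Put $w_t=(1-\theta_t)x_{t-1}+\theta_tx^*$. Suppose that a function $\Phi$ satisfies, conditionally on the past,*
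$$\mathbb E\Big[\Phi(x_t)+\frac{\|x_t-w_t\|^2}{2\eta}\Big]\le(1-\theta_t)\Phi(x_{t-1})+\theta_t\Phi(x^*)+\frac{\|y_t-w_t\|^2}{2\eta}+\delta.\tag{12}$$
*Then $\Delta_t=\mathbb E\Phi(x_t)-\Phi(x^*)$ satisfies*
$$\Delta_T\le\theta_T^2\Big(\frac{1-\theta_1}{\theta_1^2}\Delta_0+\frac{B^2}{2\eta}\Big)+T\delta,\qquad\text{and}\qquad\theta_T\le\frac2{T+1}.$$

*Proof.* We have $y_t-w_t=\theta_t(v_{t-1}-x^*)$ and $x_t-w_t=\theta_t(v_t-x^*)$. Subtract $\Phi(x^*)$ from (12) and divide by $\theta_t^2$. The resulting inequalities telescope, because $(1-\theta_t)/\theta_t^2=1/\theta_{t-1}^2$. The same identity gives $1/\theta_t\ge1/\theta_{t-1}+1/2$, which bounds $\theta_T$ and shows $\theta_T\le\theta_t$. $\blacksquare$

In particular, let $\Phi$ be convex and $1/\eta$-smooth, and let $x_t=y_t-\eta g$, where $g$ is an unbiased estimate of $\nabla\Phi(y_t)$ with variance at most $s^2/M$. By smoothness, the left side of (12) is at most
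$$\Phi(y_t)+\langle\nabla\Phi(y_t),w_t-y_t\rangle+\frac{\|y_t-w_t\|^2}{2\eta}+\frac{\eta s^2}M.$$
By convexity, (12) holds with $\delta=\eta s^2/M$. For $\theta_1=1$ we get
$$\mathbb E\Phi(x_T)-\Phi(x^*)\le\frac{2B^2}{\eta T^2}+\frac{T\eta s^2}M.\tag{13}$$

**Lemma 6.** *For fixed $y$ and a fresh batch $S$,*
$$\mathbb E\|\operatorname{prox}_{\eta F_S}(y)-\operatorname{prox}_{\eta F}(y)\|^2\le\eta^2s^2,\qquad \mathsf e_\eta F(y)-\frac{\eta s^2}2\le\mathbb E\,\mathsf e_\eta F_S(y)\le F(y).$$

*Proof.* Let $p=\operatorname{prox}_{\eta F}(y)$. The objective (2) is $1/\eta$-strongly convex. At $p$ its expected value is $\mathsf e_\eta F(y)$, and its gradient is $\xi=\nabla F_S(p)-\nabla F(p)$, with $\mathbb E\|\xi\|^2\le s^2$. Its minimizer is within $\eta\|\xi\|$ of $p$, and its minimum is within $\eta\|\xi\|^2/2$ of its value at $p$. The last inequality follows by evaluating (2) at $y$. $\blacksquare$

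**Proof of Theorem 2.** The output $0$ has error at most $HB^2/2$, which covers the cases $R=1$ and $\mathcal E_{\rm stat}=HB^2$. Minibatch gradient steps of size $\min\{1/H,\ B\sqrt M/(sR^{3/2})\}$ give error $C(HB^2/R^2+sB/\sqrt{MR})$, by (13) with $\Phi=F$.

For the remaining branch, set
$$T=\lfloor R/2\rfloor,\qquad J=\lceil R/2\rceil,\qquad\eta=\frac B{sT\sqrt{1+T/M}},\qquad\varepsilon=\frac{sB}T\sqrt{1+T/M}.$$
Let $\Phi=\mathbb E\,\mathsf e_\eta F_S$. Iteration (4) takes stochastic gradient steps on $\Phi$, with variance at most $s^2/M$ by Lemma 6. By (13) and Lemma 6, $\mathbb E\,\mathsf e_\eta F(x_T)\le F^*+3\varepsilon$.

Now put $a_0=x_T$ and $\eta_i=\eta\,2^{1-i-2^i}$. For $0\le i<J$, compute $a_{i+1}=\operatorname{prox}_{\eta_iF_S}(a_i)$ on a fresh batch, and output $a_J$. With $p_i=\operatorname{prox}_{\eta_iF}(a_i)$, Lemma 6 gives
$$\mathbb E\,\mathsf e_{\eta_{i+1}}F(a_{i+1})\le\mathbb EF(p_i)+\frac{\eta_i^2s^2}{2\eta_{i+1}}\le\mathbb E\,\mathsf e_{\eta_i}F(a_i)+2^{1-i}\eta s^2 .$$
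Since $\eta s^2\le\varepsilon$, summing yields $\mathbb EF(p_{J-1})\le F^*+7\varepsilon$. By (11) and $\eta s\le B$,
$$\mathbb EF(a_J)-F^*\le14\varepsilon+H\eta_{J-1}^2s^2\le14\varepsilon+4HB^22^{-2^J}.$$
Choosing the best of these guarantees proves the bound.

Finally, write $2^{-2^{R/2}}$ as the square of $2^{-2^{R/2-1}}$. One factor is at most $C/R$. Under the stated threshold, the other is at most $s/(HB)$. Since also $2^{-2^{R/2}}\le C/R^2$, the last term of the bound is absorbed. $\blacksquare$

**Proof of Theorem 3.** We first apply the usual ergodic argument for splitting methods (see Davis and Yin, 2016) to infinitely many machines. Work in the Hilbert space of square-integrable $\mathbb R^d$-valued functions of a batch $S$. Starting from $Y_1=0$, define
$$X_r=\operatorname{prox}_{\eta F_S}(Y_r),\qquad W_r=2X_r-Y_r,\qquad Y_{r+1}=2\mathbb EW_r-W_r.$$
These are square-integrable, because the proximal map is nonexpansive and sends $x^*+\eta\nabla F_S(x^*)$ to $x^*$. Put $G_r=\nabla F_S(X_r)$, so that $Y_r=X_r+\eta G_r$ and $W_r=X_r-\eta G_r$.

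Let $\xi$ have mean zero, and put $Z=x^*+\eta\xi$. The map $W\mapsto2\mathbb EW-W$ is an isometry that exchanges $Z$ and $x^*-\eta\xi$. Hence
$$\|Y_r-Z\|^2-\|Y_{r+1}-Z\|^2=4\eta\,\mathbb E\langle G_r-\xi,\ X_r-x^*\rangle.\tag{14}$$
Take $\bar x=\frac1R\sum_r\mathbb EX_r$ and $\xi=\nabla F_S(\bar x)-\nabla F(\bar x)$. Convexity gives
$$\langle G_r,X_r-x^*\rangle\ge F_S(\bar x)-F_S(x^*)+\langle\nabla F_S(\bar x),X_r-\bar x\rangle.$$
So the expectation in (14) is at least $F(\bar x)-F^*+\langle\nabla F(\bar x),\mathbb EX_r-\bar x\rangle$. Summing over $r$,
$$F(\bar x)-F^*\le\frac{B^2+\eta^2s^2}{4\eta R}=\frac{sB}{2R}.$$

It remains to compare with $M$ machines. For $\xi=\nabla F_S(x^*)$, the right side of (14) is nonnegative and $\|Z\|\le\sqrt2B$. Thus $Y_r$, $W_r$ and $X_r$ all have norm at most $3B$. Let
$$\delta_r^2=\mathbb E\,\frac1M\sum_m\|y_r^m-Y_r(S_m)\|^2 .$$
Both reflections in (5) are nonexpansive. The average of the independent vectors $W_r(S_m)$ is within $3B/\sqrt M$ of $\mathbb EW_r$ in root mean square. Hence $\delta_1=0$ and $\delta_{r+1}\le\delta_r+6B/\sqrt M$. It follows that
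$$\big(\mathbb E\|\hat x-\bar x\|^2\big)^{1/2}\le\frac1R\sum_r\Big(\delta_r+\frac{3B}{\sqrt M}\Big)\le\frac{3RB}{\sqrt M}.$$
Inequality (11) and Minkowski's inequality give the first claim, and Theorem 1 gives the second. $\blacksquare$

## D Proof of Theorem 4

The statistical instance in Appendix B has $H$-smooth losses, so parts 1 and 2 require only the other term.

**Part 1.** Let $N=R+1$ and
$$L=\min\Big\{\frac s{4\sqrt N},\frac{HB}{8N^{3/2}}\Big\},\qquad\gamma=\frac{2L^2}H,\qquad\epsilon=\frac{LB}{2\sqrt N},\qquad\alpha=\frac\gamma{2LB}.$$
Then $2N\gamma\le\epsilon$ and $\gamma/B\le L$. For $x=(a,w)\in\mathbb R^d\times\mathbb R^n$ and random orthonormal $u_1,\dots,u_N\in\mathbb R^d$, define
$$t_j(x)=\epsilon-L\langle u_j,a\rangle+\frac{(N-j)L}{\sqrt N}\|w\|+(N+1-j)\,\gamma\Big(1+\frac{\|a\|}B\Big).$$
Put $\psi_j=\max\{0,t_1,\dots,t_j\}$ and $F=\mathsf e_{1/H}\psi_N$. The losses are $f(x;z)=F(x)+\langle z,w\rangle$ with $z\sim\mathcal N(0,\sigma^2I/n)$. They are convex and $H$-smooth, with gradient variance $\sigma^2$. The objective is nonnegative and vanishes at $(BN^{-1/2}\sum_ju_j,\,0)$.

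Let $\bar z$ be the batch mean. The answer to a solve is determined by its input, by $\bar z$, and by the point $\operatorname{prox}_{(\eta+1/H)\psi_N}(y-\eta(0,\bar z))$. Consider the auxiliary run that replaces $\psi_N$ by $\psi_j$ in round $j$. For large $d$ and $n$, the following hold with probability at least $1/2$:

- Every center $y=(y_a,y_w)$ in each round $j$ has $y_a$ $j$-generic, and the first component of the output is $N$-generic. This is Lemma 3 with blocks $\{u_j\}$.
- Every solve has $\|y_w-\eta\bar z\|\ge\eta s/2$. Indeed, the batch is fresh, so the norm of the component of $\bar z$ orthogonal to $y_w$ concentrates around $s$.

On this event, let $(a,w)$ be an auxiliary proximal point in round $j$. Its optimality condition gives
$$a=\tau\Big(y_a+(\eta+1/H)L\sum_{i\le j}p_iu_i\Big)\qquad\text{with }\tau,p_i\in[0,1].$$
Therefore $\langle u_j,a\rangle\le(\eta+1/H)L+\alpha\|a\|$, and $|\langle u_k,a\rangle|\le\alpha\|a\|$ for $k>j$. Since $\psi_j$ is $L\sqrt N$-Lipschitz in $w$,
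$$\|w\|\ge\eta s/2-(\eta+1/H)L\sqrt N\ge(\eta-1/H)L\sqrt N.$$
For $k>j$ we conclude that
$$t_j-t_k\ge-(\eta+1/H)L^2-2L\alpha\|a\|+(\eta-1/H)L^2+\gamma(1+\|a\|/B)=0.$$
So $\psi_N=\psi_j$ at this point. As $\psi_N\ge\psi_j$ everywhere, the point is also the proximal point of $\psi_N$, and the two runs coincide. Finally, $t_N$ is $2L$-Lipschitz, so $F(\hat x)\ge t_N(\hat x)-\gamma\ge\epsilon$. The expected error is at least $\epsilon/2$.

**Part 2.** Use the instance of Appendix A with $L'=L$, $n=8KN^2$, the choices (10), and
$$L=\min\Big\{\frac\sigma{5\sqrt{KR}},\ \frac{HB}{50KN^{3/2}}\Big\}.$$
Replace each $f(\cdot;z)$ and $f^{(j)}(\cdot;z)$ by its envelope $\mathsf e_{1/H}$. The new losses are $H$-smooth, $\sigma$-Lipschitz and nonnegative, and they vanish at $x^*$. Their values drop by at most $G^2/(2H)\le\epsilon/2$.

We check that the proof of Lemma 4 still applies. For $z\in S$, let $g=\nabla\mathsf e_{1/H}f^{(j)}(x;z)$ and $x_z=x-g/H$, so that $g=\nabla f^{(j)}(x_z;z)$. By (8), $g=g_0+\beta x_z$ with $g_0\in\mathcal C_j(S)$ and $\beta\ge0$. Hence
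$$g=\frac{g_0+\beta x}{1+\beta/H},\qquad x_z=\frac{x-g_0/H}{1+\beta/H}.$$
The first identity shows that the envelopes satisfy (8), and hence (9). The second shows that, at an auxiliary answer $x$, every $x_z$ also lies in $\mathbb R_+y-\mathcal C_j(S)$. For $j$-generic $y$, Lemma 2 then gives $g=\nabla f(x_z;z)$. So $g$ is also the gradient of the untruncated envelope at $x$. The two runs coincide as before, and the expected error is at least $\epsilon/4$.

**Part 3.** We combine a stability argument (Bousquet and Elisseeff, 2002; Wang et al., 2017) with anchoring at the previous iterate, as in Allen-Zhu (2017). A doubly logarithmic initial phase of the kind used below appears in Song et al. (2020).

Given an anchor $x$ and a center $y$, one step takes three rounds:

1. All machines estimate $\nabla F(x)$ on fresh batches, giving an average $g$.
2. One machine computes $\nabla F_S(x)$ on another fresh batch $S$.
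3. That machine computes $x^+=\operatorname{prox}_{\eta F_S}\big(y-\eta(g-\nabla F_S(x))\big)$.

Write $D(x,w)=F(x)-F(w)-\langle\nabla F(w),x-w\rangle$. We claim that, for $\eta\le K/(24H)$ and fixed $w$,
$$\mathbb E\Big[F(x^+)+\frac{\|x^+-w\|^2}{2\eta}\Big]\le F(w)+\frac{\|y-w\|^2}{2\eta}+\frac{12\eta H}KD(x,w)+\frac{\eta s^2}M.\tag{15}$$

Put $\phi_k=f(\cdot;z_k)-\langle\nabla f(x;z_k),\cdot\rangle$ and $\phi=\mathbb E\phi_k$. Then $x^+$ minimizes $\frac1K\sum_k\phi_k+\langle g,\cdot\rangle+\|\cdot-y\|^2/(2\eta)$. Define
$$V=\mathbb E\|\nabla\phi_1(x^+)\|^2,\qquad V'=\mathbb E\|\nabla\phi_1(x^+)-\nabla\phi_1(w)\|^2 .$$
By strong convexity, deleting $\phi_1$ moves the minimizer by at most $(\eta/K)\|\nabla\phi_1(x^+)\|$. So the minimizer $x'$ obtained by resampling $z_1$ satisfies $\mathbb E\|x'-x^+\|^2\le4\eta^2V/K^2$. By smoothness,
$$\mathbb E[\phi(x^+)-\phi_1(x^+)]=\mathbb E[\phi_1(x')-\phi_1(x^+)]\le\frac{2\eta V}K+\frac{2H\eta^2V}{K^2}\le\frac{3\eta V}K .$$

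For a convex $H$-smooth function, the Bregman divergence between two points is at least $1/(2H)$ times the squared difference of their gradients. This gives $V\le2V'+4HD(x,w)$. Combined with the optimality of $x^+$, it also gives
$$\mathbb E\Big[\phi_1(x^+)+\langle g,x^+-w\rangle+\frac{\|x^+-w\|^2}{2\eta}\Big]+\frac{V'}{2H}\le\phi(w)+\frac{\|y-w\|^2}{2\eta}.$$
Finally, $x^+$ is an $\eta$-Lipschitz function of $g$, which is independent of $S$. Hence $\mathbb E\langle g-\nabla F(x),x^+-w\rangle\ge-\eta s^2/M$. Adding these bounds and using $6\eta/K\le1/(2H)$ proves (15).

Now set
$$T=\lfloor R/6\rfloor,\qquad\eta=\min\Big\{\frac K{24H},\frac{B\sqrt M}{sT^{3/2}}\Big\},\qquad A=\frac{B^2}\eta,\qquad d_i=4K^{2^{-i}}.$$
Start at the origin, whose error is at most $Ad_0$. In initial step $i=0,1,\dots$, use the current point as the anchor, with center $0$ and parameter $\eta/\sqrt{d_i}$. By (15) with $w=x^*$, expected error at most $Ad_i$ becomes at most
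$$\tfrac12A\sqrt{d_i}+\tfrac12A\sqrt{d_i}+A\le Ad_{i+1}.$$
After $\lceil\log_2\log_2(2K)\rceil$ steps, which take at most $R/2$ rounds, we have a point $x_0$ with expected error at most $8A$.

Then take $T$ steps as in Lemma 5, with $\Phi=F$, $\theta_1=1/2$, anchor $x_{t-1}$ and center $y_t$. Since $\theta_t\le1/2$,
$$(1-\theta_t)F(x_{t-1})+\theta_tF^*-F(w_t)\ge(1-\theta_t)D(x_{t-1},w_t)\ge\tfrac12D(x_{t-1},w_t).$$
So (15) implies (12) with $\delta=\eta s^2/M$. The final error is at most
$$\frac{CB^2}{\eta T^2}+\frac{T\eta s^2}M\le C\Big(\frac{HB^2}{KR^2}+\frac{\sigma B}{\sqrt{MKR}}\Big).\qquad\blacksquare$$
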